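# Local Consistency, Pruning, and Perfect Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum a posteriori (MAP) estimation is tractable when a graphical model compiles into a nand Markov random field (NMRF) whose graph is perfect. It is also tractable when a linear program enforcing consistency on small clusters of the original variables is tight. This article determines how large the clusters must be for the first property to imply the second. If each node of a perfect NMRF involves at most $r$ variables, clusters of $r(r+1)/2$ variables suffice. For every $r\ge2$ this is exactly optimal once $r!+1$ labels are allowed. For large $r$, a number of labels depending only on $\epsilon$ already forces clusters of size $(1/2-\epsilon)r^2$. These examples rely on pruning zero-weight nodes. Without pruning, the NMRF is perfect if and only if every $\beta$-cycle of the model is a binary triangle of a restricted kind, and the optimal cluster size falls to $r+1$.

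## 1 INTRODUCTION

Finding the most probable configuration of a graphical model is NP-hard, and much effort has gone into recognizing the cases where it is easy. One approach compiles the model into a nand Markov random field, a graph whose nodes are local configurations and whose edges record disagreements. If this graph is perfect, a packing linear program recovers the MAP estimate (Jebara, 2009). Another approach keeps the original variables and optimizes over marginals that are consistent on clusters of at most $L$ variables (Sherali & Adams, 1990; Wainwright & Jordan, 2008). Convergent message passing schemes operate on the duals of these relaxations.

The relationship between the two approaches is delicate. Message passing along the edges of an NMRF does not enforce its clique constraints and can fail on perfect graphs (Foulds et al., 2011). For binary pairwise models with all singleton nodes retained, the signed topologies with perfect NMRFs have been listed (Weller & Jebara, 2013; Weller, 2015), and triplet clusters are tight on all of them (Weller et al., 2016). No such list is available for more labels or higher orders.

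This article asks how much local consistency is needed to match perfection in general. For NMRF nodes with at most $r$ variables, the answer over all label sets is the triangular number
$$T_r=r(r+1)/2 .$$
Thus triplets suffice for pairwise models with any number of labels. Third order models can require clusters of six variables, and fourth order models can require ten. If no nodes are pruned, the answer is $r+1$ for $r\ge 2$. This follows from a complete description of the topologies whose unpruned NMRF is perfect, which extends the result for trees in (Jebara, 2009).

The pruned case is connected to query complexity, because a clique of an NMRF is an unambiguous DNF formula. The upper bound uses the standard decision tree form of the protocol of (Yannakakis, 1991). Through the same connection, separations for certificate complexity give lower bounds on the cluster size. These are superlinear by (Göös, 2015), quadratic up to logarithmic factors by (Balodis et al., 2021), and quadratic up to a constant by a recent preprint (Pabbaraju, 2026). The contribution here is the exact threshold, with a leading constant that is approached using boundedly many labels. The construction combines the triangular intersecting family of (Erdős & Lovász, 1975) with pointers in the manner of (Göös et al., 2015).

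Sections 2 and 3 introduce the two approaches. Section 4 proves the upper bound. Section 5 gives the matching lower bound and integrality gaps. Section 6 treats NMRFs without pruning, and Section 7 discusses what remains open.

## 2 GRAPHICAL MODELS AND CLUSTER RELAXATIONS

Consider variables $X=\{x_1,\dots,x_n\}$, each with a finite set of at least two labels. A graphical model has log-probability, up to a constant,
$$\theta(X)=\sum_{e\in C}\theta_e(X_e),$$
where $C$ is a family of sets of variables called *scopes*. The scopes need not be the maximal cliques of a graph.

A *configuration* $\alpha$ assigns labels to a set of variables, also called its scope. Its *size* is the number of these variables. The indicator $[\alpha](X)$ equals one if $X$ extends $\alpha$ and zero otherwise. Two configurations *conflict* if they give different labels to some variable. Otherwise they are *compatible*.

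Suppose all scopes in $C$ have size at most $L$. The *level $L$ relaxation* chooses a distribution on every set of at most $L$ variables, subject to agreement of marginals, and maximizes the sum of the expectations of the $\theta_e$. It is *tight* if its value is $\max_X\theta(X)$.

A feasible point $\mu$ gives a number $\mu(\alpha)\geq0$ to every configuration of size at most $L$. These numbers define a linear functional on the span of the corresponding indicators. To see this, fix a default label for each variable. The indicators that avoid default labels form a basis of the span, and the consistency equations expand every other $\mu(\alpha)$ just as $[\alpha]$ expands in this basis. The objective is therefore $\mu(\theta)$, however $\theta$ is split into terms.

Conversely, a signed measure on the settings of $X$ gives a feasible point if it has total mass one and is non-negative on every configuration of size at most $L$.

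## 3 NAND MARKOV RANDOM FIELDS

An *NMRF* for $\theta$ is a set $P$ of configurations, with weights $\lambda_p\ge0$ and a constant $\kappa$, such that
$$\theta=\kappa+\sum_{p\in P}\lambda_p\,[p]. \tag{1}$$
Its graph has node set $P$ and joins conflicting nodes. Its *order* is the largest size of a node. Pairwise compatible configurations have a common extension, so $\max\theta$ equals $\kappa$ plus the maximum weight of a stable set.

The *full* NMRF of $C$ contains every configuration of every scope in $C$. Equation 1 also covers *pruned* NMRFs, obtained by reparameterizing the potentials and deleting nodes of weight zero (Weller & Jebara, 2013).

Two results on perfect graphs will be used. A *hole* is an induced cycle of length at least five, and an *antihole* is the complement of a hole.

**Theorem 1** *(Lovász, 1972; Chvátal, 1975) In a perfect graph, a non-negative vector on the nodes whose sum over every clique is at most one is a convex combination of incidence vectors of stable sets.*

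**Theorem 2** *(Chudnovsky et al., 2006) A graph is perfect if and only if it has no odd hole and no odd antihole.*

Let $\Lambda(r,d)$ be the least $L\ge r$ such that level $L$ is tight for every model that has at most $d$ labels per variable and a perfect NMRF of order at most $r$.

## 4 FROM PERFECTION TO TIGHTNESS

A clique of an NMRF can involve many variables. Its packing constraint nevertheless follows from small clusters, by the following folklore argument.

**Lemma 1** *Let $K$ be a set of pairwise conflicting configurations of size at most $r$. Then $1-\sum_{p\in K}[p]$ is a sum of indicators of configurations of size at most $T_r$.*

**Proof 1** Use induction on $r$. The cases $r=0$ and $K=\emptyset$ are immediate. Otherwise choose $p_0\in K$, and let $\alpha$ be any configuration of its scope. Keep the members of $K$ that are compatible with $\alpha$, and remove from them the variables of $\alpha$.

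The resulting configurations still conflict pairwise. They have size at most $r-1$, since $p_0$ loses all its variables and every other member shares a variable with $p_0$. Apply the induction hypothesis, multiply by $[\alpha]$ and sum over $\alpha$. Every term has size at most $r+T_{r-1}=T_r$. ∎

**Theorem 3** *If a model has a perfect NMRF of order at most $r$, its level $T_r$ relaxation is tight.*

**Proof 2** Let $\mu$ be feasible. By Lemma 1, $\sum_{p\in K}\mu(p)\le1$ for every clique $K$ of the NMRF. By Theorem 1, the vector $(\mu(p))_{p\in P}$ is a convex combination of stable sets. Applying $\mu$ to Equation 1 gives $\mu(\theta)\le\max\theta$. The reverse inequality for the optimum always holds. ∎

The relaxation does not depend on the NMRF. It is enough that a suitable reparameterization exists, and it need not be found or tested for perfection.

**Corollary 1** *The triplet relaxation is tight for every model with a perfect NMRF of order two, for any number of labels.*

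## 5 STAIRCASE MODELS

We now build models that need all of Theorem 3. Fix integers $r\ge 2$, $q\ge2$ and $1\le s\le r$. Arrange the variables in columns of heights $s,s+1,\dots,r$, and name each column by its height. The labels are $0,1,\dots,q$. A variable with label $0$ is *blank*.

Column $h$ has a *pointer map* $\pi_h$. For every $y\in\{1,\dots,q\}^h$, it selects one variable in each taller column. The node $p_{h,y}$ sets column $h$ to $y$ and makes the selected variables blank. It has size $h+(r-h)=r$. The *staircase model* is
$$\theta=\sum_{h,y}[p_{h,y}].$$

**Lemma 2** *The nodes $p_{h,y}$ form a clique, so the NMRF is perfect and $\max\theta=1$. The NMRF remains perfect if all configurations of size one are added.*

**Proof 3** Two nodes with the same $h$ differ in column $h$. If $h<j$, then $p_{h,y}$ puts a blank in column $j$, where $p_{j,y'}$ has none. Hence the nodes form a clique $K$.

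Now add the singleton nodes. Two of them conflict exactly when they concern the same variable. A hole contains at most two nodes of $K$, and its remaining nodes induce a connected graph. These therefore concern one variable and form a clique. This leaves at most four nodes in all, so there is no hole.

An odd antihole of length $m\ge7$ contains at most $(m-1)/2$ nodes of $K$, and hence at least four singletons. If the singletons concern one variable, the complementary odd cycle is bipartite. Otherwise they span a complete bipartite subgraph of that cycle on at least four nodes. Both are impossible. An antihole of length five is a hole, so Theorem 2 applies. ∎

The second statement shows that these examples also respect the convention of (Weller & Jebara, 2013), in which singleton nodes are never pruned.

**Definition 1 (Flexible Pointers)** *The pointer maps are flexible if the following holds for every $h$. Take any assignment of non-blank labels to at most $h-s$ variables of column $h$, and any sets $Z_j$ of at least $s$ variables in each column $j>h$. Then the assignment extends to some $y$ for which $\pi_h(y)$ selects a member of every $Z_j$.*

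**Lemma 3** *If the pointer maps are flexible and $r\le L<T_{r-s+1}$, then level $L$ is not tight for the staircase model.*

**Proof 4** We first construct a signed measure $\nu_h$ on column $h$. Record which of its variables are non-blank by a vector $b\in\{0,1\}^h$. A multilinear polynomial $\phi$ of degree at most $h-s$ is determined by its values on vectors with at most $h-s$ ones. Hence there are real numbers $\gamma_b$ such that
$$\phi(1,\dots,1)=\sum_{|b|\le h-s}\gamma_b\,\phi(b) \tag{2}$$
for all such $\phi$. Let $\nu_h$ spread the mass $\gamma_b$ uniformly over the settings with pattern $b$. It has three properties:

- Its total mass is one, by Equation 2 with $\phi=1$.
- Every setting in its support has at least $s$ blanks.
- It vanishes on every configuration of size at most $h-s$ that contains a blank.

For the last property, take $\phi$ to be the indicator of the configuration's pattern, for which $\phi(1,\dots,1)=0$.

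Let $\nu$ be the product of the $\nu_h$. It has total mass one. Every column has a blank throughout its support, so $\nu(\theta)=0$.

Suppose $\alpha$ has size at most $L$ and $\nu(\alpha)\ne0$. Since
$$L<T_{r-s+1}=\sum_{h=s}^r(h-s+1),$$
there is a column $h$ in which $\alpha$ sets at most $h-s$ variables. None of these is blank, by the third property. Extend $\alpha$ to a point in the support of $\nu$, and let $Z_j$ be the set of blanks of that point in column $j$. By the second property and flexibility, some node $p_{h,y}$ is compatible with $\alpha$.

Let $u$ be the uniform distribution on $\{X:\theta(X)=1\}$. We have shown that $\nu(\alpha)\ne0$ implies $u(\alpha)>0$ for all $\alpha$ of size at most $L$. For small $\delta>0$, the signed measure
$$\mu=(1+\delta)u-\delta\nu$$
is therefore feasible. It gives $\mu(\theta)=1+\delta$. ∎

**Theorem 4** *For all $r\ge2$ and $d\ge r!+1$, we have $\Lambda(r,d)=r(r+1)/2$.*

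**Proof 5** Take $s=1$ and $q=r!$. There are $r!/h!$ ways to select a variable in every column taller than $h$. Number them by the residues modulo $r!/h!$, and define
$$\pi_h(y)=y_1+\dots+y_h \pmod{r!/h!}. \tag{3}$$
One free variable can produce any residue, so these maps are flexible. Lemma 3 gives the lower bound and Theorem 3 the upper bound. ∎

The large label set lets a single variable control all the pointers of its column. Sharing this task among $s$ variables saves labels.

**Theorem 5** *For every $\epsilon\in(0,1/2)$ there is a $d$ such that $\Lambda(r,d)\ge(1/2-\epsilon)r^2$ for all sufficiently large $r$. Moreover, $\Lambda(r,3)\ge r^2/8$ and $\Lambda(r,2)\ge r^2/32$ for all sufficiently large $r$.*

**Proof 6** Choose all the values $\pi_h(y)$ independently and uniformly. Each requirement in Definition 1 offers at least $q^s$ extensions. Each extension succeeds with probability at least $\rho=\prod_{j=s+1}^r(s/j)$, so the requirement fails with probability at most $\exp(-\rho q^s)$. There are at most $r(q+1)^r2^{r^2}$ requirements. Thus, for fixed $q$, flexible maps exist for large $r$ whenever $\rho q^s$ grows exponentially in $r$.

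For the first claim, take $s=\lceil\epsilon r\rceil$ and $q\ge(2/\epsilon)^{1/\epsilon}$. Then $\rho\ge\epsilon^r$ and $\rho q^s\ge2^r$. Lemma 3 gives $\Lambda(r,q+1)\ge(1-\epsilon)^2r^2/2$.

For three labels, take $q=2$ and $s=\lceil r/2\rceil$. The inequality of arithmetic and geometric means gives
$$1/\rho\le\left(\frac{3s+1}{2s}\right)^s\le2\,(3/2)^s .$$
Hence $\rho q^s\ge(4/3)^s/2$, and $\Lambda(r,3)\ge T_{\lfloor r/2\rfloor+1}\ge r^2/8$.

For two labels, take the ternary model of order $\lfloor r/2\rfloor$ and encode each label by two bits. The nodes still form a clique and have size at most $r$. Transport the signed measure of Proof 4 along the encoding. A configuration of $L$ bits corresponds to a disjoint union of configurations of at most $L$ original variables, so the measure remains feasible. This gives $\Lambda(r,2)\ge T_{\lfloor r/4\rfloor+1}\ge r^2/32$. ∎

Proof 4 may produce only a tiny gap. Further below the threshold, the gap is large. The next proof compares columns with zero, one and two blanks, an idea used for a related pointer function in (Göös et al., 2018).

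**Theorem 6** *Let $2\le m\le r\le L$. There is a model with $m!+1$ labels, scores in $\{0,1\}$ and a perfect NMRF of order at most $r$, whose level $L$ relaxation has value at least*
$$\left(\frac{m(m-1)}{4(L-1)}\right)^{\lfloor r/m\rfloor}.$$

**Proof 7** Begin with the model of Proof 5 for order $m$. Let $\sigma$ be the distribution that independently places one uniformly located blank in each column and gives all other variables uniform non-blank labels. For $h\ge2$, define two variants that differ from $\sigma$ only in column $h$.

- Under $\sigma_h^2$, column $h$ has two uniformly located blanks.
- Under $\sigma_h^0$, it has no blank, and its labels are uniform subject to $\pi_h$ selecting the blanks of the taller columns.

By Equation 3, any $h-1$ labels of column $h$ are, under $\sigma_h^0$, uniform and independent of the other columns. Define
$$\mu=\sigma+\frac1{2(L-1)}\sum_{h=2}^m(h-1)\left(\sigma_h^0+\sigma_h^2-2\sigma\right).$$
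This has total mass one. The score is one under $\sigma_h^0$ and zero under the other distributions, so $\mu(\theta)=m(m-1)/(4(L-1))$.

Let $\alpha$ have size at most $L$. If $\sigma(\alpha)=0$, then $\mu(\alpha)\ge0$. Otherwise $\alpha$ has at most one blank in each column. Suppose it sets $t$ variables of column $h\ge2$. If none is blank, then $t<h$ and
$$\frac{\sigma_h^0(\alpha)+\sigma_h^2(\alpha)}{\sigma(\alpha)}=\frac h{h-t}+\frac{h-t-1}{h-1}\ge2 .$$
If one is blank, the same ratio is $2(h-t)/(h-1)$, and the term for $h$ in the sum equals $-2(t-1)\sigma(\alpha)$. Over the columns containing a blank, the numbers $t-1$ add up to at most $L-1$. Hence $\mu(\alpha)\ge0$.

Finally, take $\lfloor r/m\rfloor$ copies on disjoint variables and multiply their scores. The nodes of the product are the unions of one node from each copy. They form a clique and have size at most $r$. The product of the signed measures is feasible and has the stated value. ∎

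Taking $m=r$ gives a gap of $r(r-1)/(4(L-1))$. Taking $m=\lceil4\sqrt L\rceil$, when this is at most $r$, gives a gap of at least $3^{\lfloor r/m\rfloor}$.

## 6 NMRFs WITHOUT PRUNING

Staircase models keep only selected configurations of each scope. When all configurations are kept, perfection depends only on the scopes and the label counts, and it can be described completely.

**Definition 2 ($\beta$-Cycle)** *A $\beta$-cycle of length $\ell\ge3$ consists of distinct variables $v_1,\dots,v_\ell$ and scopes $e_1,\dots,e_\ell\in C$ such that $e_i\cap\{v_1,\dots,v_\ell\}=\{v_i,v_{i+1}\}$, with indices taken cyclically. A triangle is a $\beta$-cycle of length three.*

**Definition 3 (Benign Triangle)** *A triangle is benign if*

- *(B1) its three variables are binary,*
- *(B2) no other variable lies in exactly two of its three scopes, and*
- *(B3) no scope in $C$ contains exactly one of its three variables.*

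We will need the following property of doubly lexical orderings.

**Lemma 4** *(Lubiw, 1987) The rows and columns of any binary matrix can be ordered so that every submatrix $\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)$ lies in a submatrix that is the edge versus vertex incidence matrix of a cycle of length at least three.*

Apply this with scopes as rows and variables as columns, and call the first variable $a$ the *leading* variable. If $e$ precedes $f$, both contain $a$, and $z\in e\setminus f$, then $z,e,a,f$ occur consecutively on a $\beta$-cycle.

**Lemma 5** *Suppose every $\beta$-cycle is a benign triangle and the leading variable $a$ lies on a triangle. Then there are disjoint sets of variables $W$ and $U$, where $W$ contains $a$ and consists of at least three binary variables, with the following properties. Call a scope inner if it meets $W$ and outer otherwise. Call a variable local if it is outside $W\cup U$.*

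- *(S1) An inner scope contains $U$ and misses at most one variable of $W$. The missing variable, if any, is its direction. Every member of $W$ occurs as a direction.*
- *(S2) There is no sequence of scopes $e_0,\dots,e_k$ with $k\ge1$ in which the two ends have different directions, the other scopes are outer, and consecutive scopes share a local variable.*
- *(S3) If two scopes containing $a$ are not nested, they have different directions and one of them has no local variable.*

**Proof 8** Let the triangle have variables $a,b,c$, and let $R$ be the family of scopes meeting them. By (B3), a member of $R$ misses at most one of the three. Let $M_a,M_b,M_c\subseteq R$ be the nonempty families missing $a,b,c$ respectively. Any choice of one scope from each forms a triangle.

Let $A$ consist of the variables common to all members of $M_a\cup M_b\cup M_c$. Let $U$ consist of those that lie in every member of $R$, and put $W=\{a,b,c\}\cup(A\setminus U)$. Suppose $g\in R$ misses $w\in A$. Then $g$ contains $a,b,c$, and it forms a triangle on $a,b,w$ with members of $M_a$ and $M_b$. By (B1), $w$ is binary. By (B2), $g$ contains the rest of $A$. By (B3), every scope containing $w$ is in $R$. This proves (S1).

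Any three scopes of distinct directions form a triangle. If a local variable occurs in scopes of two directions, (B2) puts it in every scope of any third direction. A second application puts it in every scope that has a direction. It then lies in $A$, a contradiction. This proves (S2) for $k=1$.

Now take a shortest sequence violating (S2), so that $k\ge2$, and choose local variables $z_i\in e_{i-1}\cap e_i$. By minimality, $z_i$ lies in no other scope of the sequence. Let $w,w'$ be the directions of $e_0,e_k$, and let $g$ have a third direction. Then $z_k\notin g$ by the case $k=1$, and $z_i\notin g$ for $i<k$ by minimality. Thus $w',z_1,\dots,z_k,w$ and $e_0,\dots,e_k,g$ form a $\beta$-cycle of length at least four. This proves (S2).

For (S3), let $e$ precede $f$, where both contain $a$ and neither contains the other. Take any $z\in e\setminus f$. Lemma 4 gives a triangle on $a,z,z'$ with scopes $e,f,g$, where $z'\in f\setminus e$ and $a\notin g$. Neither $z$ nor $z'$ is in $U$.

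Suppose both are local. Take scopes of directions $b$ and $c$. They contain $a$, so by (B3) each shares $z$ or $z'$ with $g$. Since $g$ is either outer or of direction $a$, this contradicts (S2).

Hence one of $z,z'$ is in $W$. If $z'\in W$, then $e$ and $g$ have directions $z'$ and $a$, so their common variable $z$ is not local. The case $z\in W$ is symmetric. Thus both are in $W$, and $e,f$ have different directions. Since $z$ was arbitrary, $e\setminus f\subseteq W$. By (S2), $e\cap f$ has no local variable either. ∎

**Theorem 7** *The full NMRF of $C$ is perfect if and only if every $\beta$-cycle of $C$ is a benign triangle.*

**Proof 9** *Necessity.* In the nodes below, every unspecified variable of a scope has label $0$.

Given a $\beta$-cycle of length $\ell\ge4$, let $p_i$ have scope $e_i$ and set $(v_i,v_{i+1})=(1,0)$. These nodes induce a cycle of length $\ell$, which is an odd hole if $\ell$ is odd. If $\ell$ is even, change $p_2$ to $(v_2,v_3)=(0,0)$, and insert after $p_1$ the node of scope $e_1$ with $(v_1,v_2)=(0,1)$. This gives a hole of length $\ell+1$.

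For a triangle on $a,b,c$, write nodes as triples, with $*$ for an absent variable. If some scope contains only $a$ among these variables, then
$$(0,*,0),\ (1,*,*),\ (0,0,*),\ (*,1,0),\ (*,0,1)$$
is a hole of length five. If (B1) or (B2) fails, then for some two of the three scopes, the variables lying in those two and not the third have at least three joint settings. Treat these variables together as $a$, and call three of their settings $0,1,2$. Then
$$(*,0,0),\ (1,*,0),\ (*,1,0),\ (2,1,*),\ (*,1,1),\ (0,*,1),\ (0,0,*)$$
is an antihole of length seven.

*No odd hole of length at least seven.* Suppose there is one. If a variable causes a conflict in the hole, the nodes containing it span a complete bipartite subgraph. They therefore form an arc of two or three consecutive nodes. Choose a minimal family of these arcs covering all edges of the hole. It has at least four members, each with an edge covered by no other. Order the arcs cyclically by these edges. Consecutive arcs share a node that lies in no other chosen arc. The scopes of these nodes form a $\beta$-cycle of length at least four, a contradiction.

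*No odd antihole.* This case includes holes of length five. Suppose $m\ge5$ nodes, with $m$ odd, are arranged in a cycle so that consecutive nodes are compatible and all other pairs conflict. For the rest of the proof, *neighbors* means consecutive nodes.

Delete variables from all the nodes for as long as the pattern of conflicts is preserved, and replace $C$ by the list of the resulting scopes. The hypothesis is inherited. Every remaining variable is now the only conflict of some pair. We use two facts.

- (N1) Two nodes have at most one common neighbor.
- (N2) Neighbors do not have nested scopes. Otherwise the other neighbor of the larger node would be compatible with the smaller one.

Let $a$ be the leading variable, and let $p,p'$ conflict only at $a$. If the scope of $p$ lies in that of $p'$, every neighbor of $p'$ that omits $a$ is a neighbor of $p$. By (N1), $p'$ then has a neighbor containing $a$. In all cases, using (N2), there are two nodes that contain $a$, have non-nested scopes, and conflict nowhere except possibly at $a$.

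By Lemma 4, $a$ lies on a triangle, so Lemma 5 applies. We use its terms for nodes as well as scopes, and call an inner node *solid* if it has no direction. By (S3), one of the two nodes just found, say $t$, has no local variable. The argument now has four steps.

*Step 1: there are no conflicts on $U$, and every outer node is a neighbor of $t$.* Let $Q$ be the set of inner nodes that agree with $t$ on $U$. It has at least two members. A node outside $Q$ with a neighbor in $Q$ must be outer. It is then compatible with $t$, and so is a neighbor of $t$.

Consequently, the path obtained by deleting $t$ and its neighbors is either contained in $Q$ or disjoint from it. It meets $Q$, because a second member of $Q$ either lies on this path or has a neighbor on it. Hence every node outside $Q$ is an outer neighbor of $t$. This proves the step.

*Step 2: for no $w\in W$ is there a run of two or more consecutive nodes, each solid or of direction $w$, flanked on both sides by nodes of other directions.* By (S3) and (N2), neighbors that both contain $a$ have two different directions. Such a run therefore has $w=a$, its two ends have direction $a$, and no two of its solid nodes are neighbors.

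All nodes in the run agree on $W\setminus\{a\}$. By (S2) and Step 1, a flanking node is compatible with every node of direction $a$ in the run. The two ends are thus the only such nodes, and the run has at most three nodes. The flanking node closes a cycle of length at most four, a contradiction.

*Step 3: there is no outer node.* Suppose there is one. If there are two, they conflict, so they share a local variable. In either case (S2) gives a direction $w$ such that no node of any other direction shares a local variable with an outer node.

Each outer node is then a neighbor of every node of these other directions, and there are at least two such nodes. By (N1) there is only one outer node, and its two neighbors are all the nodes of these other directions. The remaining $m-3\ge2$ nodes form a run forbidden by Step 2.

*Step 4: $m$ is even.* All nodes are inner and at least three directions occur. Applying Step 2 to maximal runs shows that no node is solid and that neighbors have different directions.

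A node of direction $w$ fixes $W\setminus\{w\}$, so it determines an edge of the cube $\{0,1\}^W$. By (S2) and Step 1, nodes of different directions are compatible exactly when their edges meet.

Suppose both neighbors of a node meet its edge at the same end. Since they conflict, they have the same direction and hence the same edge. They then have the same two neighbors, contrary to (N1). The $m$ edges therefore form a closed walk in the cube. The cube is bipartite, so $m$ is even. This contradiction and Theorem 2 complete the proof. ∎

If no variable is binary, or if every variable has a singleton scope, the condition says that $C$ has no $\beta$-cycle at all. For the maximal cliques of a graph, having no $\beta$-cycle is equivalent to the graph being strongly chordal (Farber, 1983). So when all variables have at least three labels, the unpruned construction of (Jebara, 2009) is perfect exactly on strongly chordal graphs.

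**Corollary 2** *If the full NMRF of a model is perfect and has order at most $r$, level $r+1$ is tight. For every $r\ge2$, level $r$ need not be tight, even with binary variables.*

**Proof 10** Join two variables if they share a scope. This graph is chordal, since a chordless cycle of length at least four would give a $\beta$-cycle of that length.

Let $K$ be a clique with at least two variables that lies in no scope. Let $B\subseteq K$ be a minimal set lying in no scope, so that $|B|\ge3$. For each $w\in B$, choose a scope $e_w\supseteq B\setminus\{w\}$. Any three of these form a triangle. By (B3), every scope meeting $B$ misses exactly one of its variables.

Let $z\in K\setminus B$. A scope containing $z$ and a member of $B$ misses some $w\in B$. A scope containing $z$ and $w$ misses a different member. Two applications of (B2), as in Proof 8, put $z$ in every $e_w$. Hence $|K|\le r+1$. The graph therefore has treewidth at most $r$, and level $r+1$ is tight by the junction tree theorem (Wainwright & Jordan, 2008).

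For the second claim, take $r+1$ binary variables with all $r$-subsets as scopes. Every $\beta$-cycle is a benign triangle, so the full NMRF is perfect. Let $\theta$ equal $-1$ at two points at Hamming distance three, and zero elsewhere. It is orthogonal to the parity function, so it is a sum of functions of $r$ variables.

Give these two points mass $-1$ and all other points mass $1$. Every edge of the cube has non-negative mass, and the total mass is positive. After normalization, this measure is feasible at level $r$ and has positive value, whereas $\max\theta=0$. ∎

## 7 DISCUSSION

A perfect NMRF of order $r\ge2$ guarantees a tight relaxation on the original variables. Over all label sets, the cluster size required is exactly $r+1$ without pruning and exactly $r(r+1)/2$ with it. Without pruning, perfection certifies only models of treewidth at most $r$, which junction trees already handle. With pruning, it can certify models on which clusters of size $o(r^2)$ leave an unbounded gap.

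Two questions remain. The exact value of $\Lambda(r,d)$ was found only for $d\ge r!+1$, and for a fixed number of labels the leading constant may be smaller than $1/2$. Also, tightness concerns the optimum of the relaxation. It does not ensure that a coordinate descent message passing scheme reaches that optimum, and it would be useful to know for which perfect NMRFs it does.
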